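# Near-minimum sparse Cholesky factors for every active set with logarithmically many row moves

Claude

*Autonomous unpublished manuscript*

**Abstract** Active set methods update the Cholesky factor of a matrix of order $m$ whose sparsity pattern keeps changing. We show that for some network linear programs, every fixed ordering gives a factor with $\Omega(m^2)$ nonzeros at a basis where $2m-1$ suffice. We then give an online rule which, after a modification confined to $s$ rows and columns, moves $O(s\log m)$ rows in the ordering. For every sparsity pattern, it keeps both the size of the factor and the factorization operation count within a constant factor of their current minima. The rule chooses its moves by exhaustive search. A polynomial-time variant, with $O(s\log^2m)$ amortized moves after an initial $O(m\log m)$, stays within a constant factor of any supplied orderings. For graphs of bounded degree and modifications of bounded size, starting from a diagonal matrix, a randomized variant stays within polylogarithmic factors of the minima. Its amortized update time is polynomial in the treewidth and $\log m$. Arithmetic is assumed to be exact.

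**Keywords** Dual active set algorithm · Sparse Cholesky factorization · Elimination ordering · Update and downdate · Treewidth

**Mathematics Subject Classification** 65F50 · 90C05 · 90C06 · 68W27

## 1 Introduction

We present a method that reorders a sparse positive definite matrix as it changes, so that its Cholesky factor stays nearly as small as possible and never has to be recomputed. The question comes from the linear program

$$\min\ \mathbf c^{\mathsf T}\mathbf x\quad\text{subject to}\quad \mathbf{Ax}=\mathbf b,\quad \mathbf x\ge \mathbf 0,$$

where $\mathbf A$ has $m$ rows. In their implementation of the LP Dual Active Set Algorithm (LP DASA), Davis and Hager [5] repeatedly solve systems with the matrix

$$\mathbf M_F=\mathbf A_F\mathbf A_F^{\mathsf T}+\delta\mathbf I,\qquad \delta>0. \tag{1}$$

Here $F$ is the current set of free columns. The factor of $\mathbf M_F$ is modified [3,4] as columns enter or leave $F$ and as equations are dropped or restored.

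The method is attractive because $\mathbf M_F$ can be much sparser than the matrix $\mathbf{AA}^{\mathsf T}$ of a barrier method. However, the rows are ordered only once, for $\mathbf{AA}^{\mathsf T}$. This controls the worst factor over all $F$, but it need not give a good factor for the $F$ at hand. We ask whether cheap modifications are compatible with having, at every iteration, nearly the best factor of the current matrix.

With a fixed ordering they are not. For a network of bounded degree and any ordering, some spanning tree has a factor within a constant of the size of the factor of the whole network (Theorem 1).

Our main result is that a few changes in the ordering remove this loss (Theorem 3). Consider any sequence of modifications of any symmetric sparsity pattern, revealed one at a time. After a modification confined to $s$ rows and columns, we move at most $s(9\lceil\log_4m\rceil+1)$ rows. At all times,

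$$\text{size of the factor}\le C\cdot\text{minimum size},\qquad \text{operation count}\le C\cdot\text{minimum operation count},$$

where the minima are over all orderings of the current matrix and $C$ is an absolute constant. The bound on the moves holds for each modification, without amortization. A move is one row deletion and one row addition, the operations that LP DASA already uses for dropping equations. Consequently, the arithmetic needed to update the factor is that of $O(s\log m)$ solves with a minimum-size factor (Theorem 5).

Minimizing the size or the operation count is NP-hard [18,20], and the rule just described uses exhaustive search. We give three efficient versions:

- The first runs in polynomial time on all graphs. It stays within a constant factor of whatever orderings are supplied to it, at a larger, amortized, number of moves (Theorem 4).
- The other two are randomized. They stay within polylogarithmic factors of the true minima when the degree is bounded (Theorem 6). One takes almost linear time per modified row. The other takes amortized time polynomial in the treewidth and $\log m$.

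We briefly compare these results with earlier work. For a single matrix of bounded degree, Agrawal, Klein and Ravi [1] showed that nested dissection [11] with approximate separators is within polylogarithmic factors of optimal. The sparse interior point methods of [6,7] use one decomposition of the full matrix $\mathbf A$. The iSAM2 method of robotics [13] reorders the affected part of the elimination tree after each change and puts the touched variables last. We borrow the latter idea, but iSAM2 has no guarantee on fill.

The closest theoretical results concern dynamic tree decompositions. They bound the largest column count of the factor, whereas size and operation count depend on all the column counts. For treewidth at most $\tau$ and any degree, Korhonen [14], improving on [15], maintains width $O(\tau)$ in amortized time $2^{O(\tau)}\log m$. For bounded degree, Goranci, Räcke, Saranurak and Tan [12] maintain width $\tau m^{o(1)}$ in time $m^{o(1)}$. For bounded degree, Theorem 6 gives width $O(\tau\log^4m)$ in time $(\tau\log m)^{O(1)}$. We know of no earlier method that keeps the size of the factor within a constant or polylogarithmic factor of the minimum using so few moves.

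Our ordering is built from about $\log_4m$ separators of geometrically increasing sizes. Each is computed in the original graph, rather than in the filled graph left by earlier eliminations, so that losses do not multiply from one level to the next. The separators are then not nested, and each is out of date. We show that superimposing them costs only a constant factor. The marking argument of Lemma 1 adapts the common-ancestor closure used in protrusion decompositions [10]. Replacing a structure gradually is a technique of Overmars and van Leeuwen [19].

Section 2 treats fixed orderings, and Sect. 3 analyzes superimposed separators. Section 4 gives the reordering algorithms, Sect. 5 carries the moves over to the factor, and Sect. 6 develops fast separator routines.

### 1.1 Notation

The graph $G$ of a symmetric matrix has vertex set $V=\{1,\dots,m\}$, $m\ge2$, and an edge for each off-diagonal nonzero. Numerical cancellation is ignored. The set of vertices outside $C$ with a neighbor in $C$ is $N(C)$.

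Given an ordering $\pi$, let $C_v$ be the component containing $v$ in the subgraph induced by $v$ and the earlier vertices. Column $v$ of the Cholesky factor has pattern $B_v=\{v\}\cup N(C_v)$ and *count* $d_v=|B_v|$. The parent of $v$ in the elimination forest is the first vertex of $N(C_v)$. Each vertex is regarded as its own ancestor and descendant. We use the following standard facts [17].

- The descendants of $v$ form $C_v$, and $B_v$ consists of ancestors of $v$.
- If $u$ is the parent of $v$, then $B_v\setminus\{v\}\subset B_u$. Hence $d_u\ge d_v-1$. Roots have count 1.
- The sets $B_v$ are the bags of a tree decomposition. That is, every edge lies in a bag, and the bags containing a given vertex form a subtree.
- Passing to a subgraph can only shrink the sets $C_v$ and $B_v$.

For $p\ge1$, define

$$W_p(G,\pi)=\sum_vd_v^{\,p},\qquad W_p^*(G)=\min_\pi W_p(G,\pi).$$

Thus $W_1$ is the size of the factor, and $W_2$ is proportional to the operation count. The $i$-th largest count is $d_{[i]}(G,\pi)$. The height $h(G,\pi)$ is the largest number of ancestors of a vertex. We put $\tau(G)=\min_\pi d_{[1]}(G,\pi)$, which is the treewidth plus one. Constants in $O_p(\cdot)$ depend only on $p$.

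Two graphs *agree outside* $D$ if every edge that belongs to only one of them has both ends in $D$. A *modification of size* $s\ge1$ changes only entries in $U\times U$, where $|U|=s$. Freeing or binding a column with $s$ nonzeros in (1) is such a modification. So is dropping or restoring an equation with $s-1$ neighbors, where a dropped equation is kept as an isolated vertex. An ordering is obtained from another by *moving* the set $R$ if the two coincide on $V\setminus R$.

## 2 Fixed orderings

In this section we determine how well one ordering can serve all subgraphs of a graph of bounded degree.

**Theorem 1** *Let $G$ be connected with maximum degree $\Delta$. For every ordering $\pi$ and every $p\ge1$, there is a spanning tree $H$ with $W_p(H,\pi)\ge\Delta^{-p}W_p(G,\pi)$. Consequently,*

$$\frac{W_p^*(G)}{(2\Delta)^p\,m}\ \le\ \min_\pi\max_H\frac{W_p(H,\pi)}{W_p^*(H)}\ \le\ \frac{W_p^*(G)}{m}, \tag{2}$$

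*where the maximum is over all spanning subgraphs.*

*Proof* For each vertex $w$ with parent $u$, choose uniformly at random one edge from $u$ into $C_w$. Let $H$ consist of these $m-1$ edges. By induction, every $C_v$ is connected in $H$. Hence $H$ is a spanning tree and has the same sets $C_v$ as $G$.

Suppose that $u$ is a neighbor of $C_v$ in $G$, and let $w$ be the child of $u$ with $C_v\subset C_w$. The edge chosen for $w$ ends in $C_v$ with probability at least $1/\Delta$. Therefore the expected count of $v$ in $H$ is at least $d_v/\Delta$, and Jensen's inequality gives the first assertion.

A tree has an ordering with all counts at most 2, which gives the lower bound in (2). For the upper bound, take $\pi$ optimal for $G$, and use $W_p(H,\pi)\le W_p(G,\pi)$ and $W_p^*(H)\ge m$. ∎

Let $\mathbf A$ be the node-arc incidence matrix of $G$, so that the spanning trees are the maximal independent sets of columns. A 3-regular expander has $\tau(G)=\Omega(m)$. Since counts decrease by at most one from child to parent, $W_p^*(G)=\Omega(m^{p+1})$. Hence, whatever the ordering, some basis has a factor with $\Omega(m^2)$ nonzeros, although $2m-1$ suffice.

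## 3 Layered orderings

In this section the graph is fixed. We first extract separators from a given ordering, and then assemble separators into a new ordering.

### 3.1 Separating a set of terminals

**Lemma 1** *Suppose that $G$ has an ordering in which at most $r$ counts exceed the integer $k\ge1$. For any $T\subset V$ and $q\ge1$, there is a set $Z$ with*

$$|Z|\le4r+4|T|/q$$

*such that every component $C$ of $G-Z$ has $|C\cap T|\le qk$ and $|N(C)|\le4k$. Given the ordering, $Z$ can be found in polynomial time.*

*Proof* The vertices with count above $k$ induce a subforest of the elimination forest. Call a component of this subforest a *block* if it contains a count above $2k$. Counts decrease by at most one from child to parent. Hence a block has more than $k$ vertices, and its top vertex $u$ has count $k+1$. In particular, there are at most $r/k$ blocks.

Contract each block to one node. Its bag is the union of the old bags, which is the block together with $B_u$. We obtain a tree decomposition in which the bags of the blocks have total size at most $2r$, and all other bags have size at most $2k$. The *home* of a vertex is its own node, or the block containing it.

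We mark nodes in three stages.

1. Mark the blocks.
2. Working upward, mark a node if more than $qk$ vertices of $T$ have their homes at nodes reached from it by descending through unmarked nodes, itself included. This marks at most $|T|/(qk)$ nodes.
3. Mark the lowest common ancestors of all pairs of marked nodes that lie in one tree. This at most doubles the number of marked nodes.

Let $Z$ be the union of the marked bags. Then

$$|Z|\le2r+2k\left(\frac rk+\frac{2|T|}{qk}\right)=4r+\frac{4|T|}q.$$

Let $C$ be a component of $G-Z$. All bags that meet $C$ belong to one component $\mathcal R$ of the forest of unmarked nodes. By stage 2, $|C\cap T|\le qk$. By stage 3, at most two edges of the forest leave $\mathcal R$, one upward and one downward. A neighbor of $C$ lies both in a bag of $\mathcal R$ and in a marked bag. It therefore lies in the bag at the unmarked end of one of these two edges. Hence $|N(C)|\le4k$. ∎

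### 3.2 The cost of a layered ordering

From now on, $J=\lceil\log_4m\rceil$ and $P_j=4^j$. Let $Z_0,\dots,Z_{J-1}$ be subsets of $V$, not necessarily nested, and let $Z_J=V$. The *level* of $v$ is the least $j$ with $v\in Z_j$. The *layered ordering* lists the vertices by decreasing level, with ties broken by index. Thus $Z_0$ is eliminated last. When the sets change, only the vertices whose level changes are moved.

In the next theorem, $Y_j$ is a separator that was computed for an earlier graph $H_j$, and $D_j$ contains the vertices touched since then.

**Theorem 2** *Let $\sigma$ be any ordering of $G$, and put $k_j=d_{[\lfloor P_j/8\rfloor+1]}(G,\sigma)$. Let $\alpha,b\ge1$. Suppose that for each $j<J$ there are a graph $H_j$ on $V$ and sets $D_j,T_j,Y_j$ such that*

- (L1) *$G$ and $H_j$ agree outside $D_j$;*
- (L2) *$Y_j\cup D_j\subset Z_j$, $\ Z_{j+1}\subset T_j\cup D_j$, and $|Z_j|\le bP_j$;*
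- (L3) *each component of $H_j-Y_j$ contains at most $\alpha k_j$ vertices of $T_j$;*
- (L4) *each component of $H_j-Y_j$ has at most $\alpha k_j$ neighbors in $H_j$.*

*Then the layered ordering $\pi$ satisfies, for all $p\ge1$,*

$$h(G,\pi)\le b+\alpha Jk_0,\qquad W_p(G,\pi)\le O_p\big(b(b^p+\alpha^p)\big)\,W_p(G,\sigma). \tag{3}$$

*Without (L4), the same holds with the second bound multiplied by $\Delta+1$, where $\Delta$ is the maximum degree of $G$.*

*Proof* Let $a_0=b$ and $a_{j+1}=\alpha k_j$. The *cells* of level $j+1$ are the components of $H_j-Y_j$. The only cell of level 0 is $V$. By (L2), a vertex of level $j+1$ belongs to $T_j$. Hence a cell of level $j$ contains at most $a_j$ vertices of level $j$.

If $v$ has level $j+1$, then $C_v$ avoids $Z_j$, and hence avoids $D_j$ and $Y_j$. By (L1), the edges with an end in $C_v$ are the same in $G$ and $H_j$. Thus $C_v$ lies in a single cell of level $j+1$, which we denote by $C(v)$. By (L4), at most $a_{j+1}$ vertices of $B_v$ lie outside $C(v)$. For $v$ of level 0 we put $C(v)=V$.

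The ancestors of level $i$ of any vertex all lie in $C_u$, where $u$ is the highest of them. They therefore lie in one cell of level $i$, and there are at most $a_i$ of them. Summing over $i$ gives the height bound.

Now fix $j$. For $v$ of level $j$ and $i\le j$, let $x_i(v)$ be the number of vertices of level $i$ in $B_v\cap C(v)$. Since $B_v$ consists of ancestors of $v$,

$$d_v\le a_j+\sum_{i\le j}x_i(v),\qquad x_i(v)\le a_i. \tag{4}$$

A vertex of level $i$ lies in at most one cell of level $j$, and that cell contains at most $a_j$ vertices $v$ of level $j$. Hence

$$\sum_vx_i(v)\le a_j|Z_i|\le b\,4^ia_j, \tag{5}$$

where the sum is over the vertices of level $j$.

Put $\mu_j=4^{j/p}a_j$ and $\theta=4^{-1/p^2}$. By (4) and (5),

$$\sum_vx_i(v)^p\le b\,4^ia_ja_i^{p-1}=b\,4^{(i-j)/p}\mu_j\mu_i^{p-1}\le b\,\big[\theta^{\,j-i}(\mu_i+\mu_j)\big]^p.$$

There are at most $b4^j$ vertices of level $j$, so Minkowski's inequality gives

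$$\Big(\sum_vd_v^{\,p}\Big)^{1/p}\le b^{1/p}\Big(\mu_j+\sum_{i\le j}\theta^{\,j-i}(\mu_i+\mu_j)\Big).$$

We take the $p$-norm over $j$ and apply Young's convolution inequality to obtain

$$W_p(G,\pi)\le b\Big(\frac3{1-\theta}\Big)^p\Big(b^p+4\alpha^p\sum_{j<J}4^jk_j^p\Big). \tag{6}$$

For $j\ge2$, there are at least $3\cdot4^j/32$ integers $i$ with $4^j/32<i\le4^j/8$. Each satisfies $d_{[i]}(G,\sigma)\ge k_j$, and these ranges are disjoint. The terms $j=0,1$ contribute at most $5\,d_{[1]}(G,\sigma)^p$. Hence $\sum_j4^jk_j^p\le16\,W_p(G,\sigma)$, and (3) follows from (6).

Without (L4), let $x_i(v)$ count all vertices of level $i$ in $B_v$. Then (4) still holds. A vertex of $B_v$ lies in $C(v)$ or has a neighbor there, so it is counted in at most $\Delta+1$ cells of level $j$. This multiplies (5), and hence (6), by $\Delta+1$. ∎

## 4 The reordering algorithm

We now let the graph change. A modification of size $s$ is regarded as $s$ consecutive *ticks*, each of which touches one vertex of $U$. Let $U(t',t]$ be the set of vertices touched at ticks $t'+1,\dots,t$. Let $G_t$ be the graph produced by the modification to which tick $t$ belongs. For $t\le0$, $G_t$ is the initial graph and no vertex is touched. If $t$ is 0 or the last tick of a modification, then

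$$G_t\text{ and }G_{t'}\text{ agree outside }U(t',t]\quad\text{for all }t'\le t. \tag{7}$$

### 4.1 A worst-case bound on the moves

A separator will be used for some time after it is computed. Its quality is therefore measured against all nearby graphs. For an integer $1\le P<m$, define

$$\kappa(G,P)=\min\ d_{[\lfloor P/8\rfloor+1]}(\tilde G,\sigma).$$

The minimum is over all orderings $\sigma$ and all graphs $\tilde G$ that agree with $G$ outside some set of at most $3P$ vertices.

Let $\beta\ge1$ be an integer and $\alpha\ge\beta$. An *$(\alpha,\beta)$-routine* receives $G$, $P$ and a set $T$ with $|T|\le76\beta P$. It returns a set $Y=\mathrm{Sep}(G,T,P)$ with $|Y|\le4\beta P$ such that every component $C$ of $G-Y$ satisfies

$$|C\cap T|\le\alpha\,\kappa(G,P),\qquad|N(C)|\le\alpha\,\kappa(G,P). \tag{8}$$

A *weak* routine guarantees only the first inequality.

**Lemma 2** *If $|T|\le76\beta P$, there is a set $Y$ with $|Y|\le4P$ that satisfies (8) with $\alpha=636\beta$. In particular, exhaustive search is a $(636,1)$-routine.*

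*Proof* Let $\tilde G$ and $\sigma$ attain $k=\kappa(G,P)$, where $\tilde G$ and $G$ agree outside $D$ and $|D|\le3P$. Apply Lemma 1 to $\tilde G$ and $T\cup D$ with $r=\lfloor P/8\rfloor$ and $q=632\beta$. Since $|T\cup D|\le79\beta P$, it gives $|Z|\le P$. Let $Y=Z\cup D$.

A component $C$ of $G-Y$ lies in a component $\tilde C$ of $\tilde G-Z$. Its neighbors lie in $\tilde C\cap D$ or are neighbors of $\tilde C$ in $\tilde G$. Both quantities in (8) are thus at most $qk+4k\le636\beta k$.

Exhaustive search minimizes the larger of the two quantities, taken over all components, among all sets of size at most $4P$. ∎

Algorithm 1 computes a new separator for level $j$ every $P_j$ ticks. The separator is announced at once to level $j-1$, which includes it among its terminals. Only after a delay is it brought into the ordering, a few vertices at a time.

> **Algorithm 1** Gradual reordering
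>
> At tick $t$, for $j=J-1,\dots,0$:
>
> 1. If $P_j$ divides $t$, set $Y_j(t)=\mathrm{Sep}(G_t,T_j(t),P_j)$. Here $T_{J-1}(t)=V$, and for $j<J-1$,
> $$T_j(t)=U(t-3P_{j+1},t]\ \cup\bigcup_{t-4P_{j+1}<t''\le t}Y_{j+1}(t''),$$
> where $t''$ runs over multiples of $P_{j+1}$. Split $Y_j(t)$ into $P_j$ batches of at most $4\beta$ vertices.
> 2. Call batch $i\in\{1,\dots,P_j\}$ of $Y_j(t')$ *present* if $t'+P_j+i\le t<t'+3P_j+i$. Let $Z_j(t)$ be the union of $U(t-3P_j,t]$ and the present batches of level $j$.
>
> At the end of each modification, adopt the layered ordering of the sets $Z_j(t)$.

The algorithm is started by executing tick 0 with the convention that $Y_j(t')=Y_j(0)$ for $t'<0$. Observe that $|T_j(t)|\le12P_j+4\cdot16\beta P_j\le76\beta P_j$, so every call is legitimate.

**Theorem 3** *Suppose that Algorithm 1 uses an $(\alpha,\beta)$-routine. Then a modification of size $s$ moves at most $s\big((8\beta+1)J+1\big)$ vertices, counting the touched vertices as moved. Initially and after every modification, the current graph $G$ and ordering $\pi$ satisfy*

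$$W_p(G,\pi)\le O_p(\beta\alpha^p)\,W_p^*(G)\quad\text{for all }p\ge1,\qquad h(G,\pi)=O\big(\alpha\,\tau(G)\log m\big).$$

*With a weak routine, the bound on $W_p$ is multiplied by $\Delta+1$, where $\Delta$ is the maximum degree of $G$.*

*In particular, with exhaustive search and for arbitrary graphs, at most $s(9J+1)$ vertices are moved, and*

$$W_p(G,\pi)\le O_p(1)\,W_p^*(G),\qquad h(G,\pi)=O(\tau(G)\log m).$$

*Proof* At each tick and each level, one batch becomes present, one batch ceases to be present, and at most one previously touched vertex leaves $Z_j$. The only other change is that the newly touched vertex enters every $Z_j$. This gives the bound on the moves. Exactly $2P_j$ batches of level $j$ are present, so $|Z_j(t)|\le11\beta P_j$.

Let $t$ be 0 or the last tick of a modification, and let $\sigma$ be any ordering of $G=G_t$. Fix $j<J$, and let $t'$ be the multiple of $P_j$ with

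$$t-3P_j<t'\le t-2P_j.$$

We apply Theorem 2 with $H_j=G_{t'}$, $D_j=U(t',t]$, $T_j=T_j(t')$ and $Y_j=Y_j(t')$. Condition (L1) is (7).

All batches of $Y_j(t')$ are present at time $t$, and $D_j\subset U(t-3P_j,t]$. Hence $Y_j\cup D_j\subset Z_j(t)$.

The inclusion $Z_{j+1}(t)\subset T_j\cup D_j$ is trivial for $j=J-1$. For $j<J-1$, a vertex of $U(t-3P_{j+1},t]$ lies in $U(t'-3P_{j+1},t']$ or in $D_j$. If a batch of $Y_{j+1}(t'')$ is present at time $t$, then

$$t'-4P_{j+1}<t-4P_{j+1}<t''<t-P_{j+1}<t',$$

so $Y_{j+1}(t'')\subset T_j$. This proves (L2) with $b=11\beta$.

Finally, $|D_j|<3P_j$, so $\kappa(G_{t'},P_j)\le k_j$ by the definition of $\kappa$. Hence (8) gives (L3) and, unless the routine is weak, (L4).

The ordering $\pi$ does not depend on $\sigma$. We may therefore choose $\sigma$ in (3) to minimize $W_p$, or to minimize the largest count. The last assertion follows from Lemma 2. ∎

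*Remark 1* The competing ordering $\sigma$ is chosen afresh for each graph and pays nothing for changing. The algorithm has no knowledge of future modifications, which may depend on its earlier choices.

### 4.2 Following supplied orderings

Exhaustive search can be replaced by any ordering code, such as minimum degree or nested dissection. The orderings that such a code returns for successive matrices may be unrelated to each other. The next theorem retains their quality at the price of few moves.

**Theorem 4** *Suppose that an ordering $\sigma$ of the current graph is supplied initially and after every modification. A deterministic online algorithm, running in polynomial time, maintains an ordering $\pi$ with*

$$W_p(G,\pi)\le O_p(1)\,W_p(G,\sigma)\quad\text{for all }p\ge1,\qquad h(G,\pi)=O\big(d_{[1]}(G,\sigma)\log m\big).$$

*Modifications of total size $t$ cause $O(t\log^2m+m\log m)$ moves in all.*

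*Proof* Let $t$ be the current time, and put $e_j=P_j\lfloor t/P_j\rfloor$. For each time $t'$ at which an ordering $\sigma_{t'}$ was supplied, let $\hat k_j(t')$ be $d_{[\lfloor P_j/8\rfloor+1]}(G_{t'},\sigma_{t'})$ rounded up to a power of two. Let $t_j$ be the earliest such time in $[e_j,t]$ that minimizes $\hat k_j$.

Put $T_{J-1}=V$ and $T_j=Y_{j+1}\cup U(e_{j+1},e_j]$ for $j<J-1$. Let $Y_j$ be the set produced by Lemma 1 from $G_{t_j}$, $\sigma_{t_j}$ and $T_j$, with $r=\lfloor P_j/8\rfloor$, $k=\hat k_j(t_j)$ and $q=64$. By downward induction, $|T_j|\le8P_j$ and $|Y_j|\le P_j$.

We use the layered ordering of the sets $Z_j=Y_j\cup U(e_j,t]$. Since $\hat k_j(t_j)\le\hat k_j(t)\le2k_j$, Theorem 2 applies with $H_j=G_{t_j}$, $D_j=U(e_j,t]$, $b=2$ and $\alpha=128$.

It remains to count the moves. Consider a modification of size $s$, and let $i$ be the largest level at which $t_i$ changes. A change in $e_j$ forces a change in $t_j$. Hence for $j>i$ the sets $T_j$ and $Y_j$ are unchanged, and $Z_j$ only gains touched vertices. At most $s+O(P_i)$ vertices are therefore moved, and at most $s$ if no $t_i$ changes.

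While $e_i$ is constant, each change in $t_i$ at least halves $\hat k_i(t_i)$. Thus $t_i$ changes $O((t/P_i+1)\log m)$ times in all. Multiplying by $P_i$ and summing over $i<J$ completes the proof. ∎

## 5 Modifying the factorization

In this section we convert moves into arithmetic, using the row modifications of Davis and Hager [4].

**Theorem 5** *Let $\mathbf M$ and $\mathbf M'$ be symmetric positive definite matrices that differ only in $U\times U$. Let $\pi'$ be obtained from $\pi$ by moving a set $R\supset U$. Suppose that the factors of $\mathbf M$ under $\pi$ and of $\mathbf M'$ under $\pi'$ have size at most $W$ and height at most $h$, and that both graphs have degree at most $\Delta$, where $\Delta\ge1$. Then the second factor can be computed from the first in*

$$O\big(|R|\min\{W,\Delta h^2\}\big)$$

*arithmetic operations.*

*Proof* Delete the rows and columns in $R$ one at a time. This yields the factor of the principal submatrix on $V\setminus R$, on which the two matrices and the two orderings agree. Then insert the rows and columns of $\mathbf M'$ in $R$, one at a time, in their new positions.

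Every intermediate matrix is a principal submatrix of $\mathbf M$ in the order $\pi$, or of $\mathbf M'$ in the order $\pi'$. It is therefore positive definite, and its factor fits in the pattern of the corresponding full factor.

Consider one vertex $u$. Let the subscripts 1, 2 and 3 refer to the vertices before $u$, to $u$, and to the vertices after $u$. Deleting $u$ requires the rank-one update $\mathbf L_{33}\mathbf L_{33}^{\mathsf T}+\mathbf l_{32}\mathbf l_{32}^{\mathsf T}$. Inserting $u$ requires

$$\mathbf L_{11}\mathbf l_{12}=\mathbf m_{12},\qquad l_{22}^2=m_{22}-\mathbf l_{12}^{\mathsf T}\mathbf l_{12},\qquad\mathbf l_{32}=(\mathbf m_{32}-\mathbf L_{31}\mathbf l_{12})/l_{22},$$

followed by the corresponding downdate.

The solve and the product involve only columns $v$ with $u\in B_v$, and these are ancestors of neighbors of $u$. The update or downdate involves only ancestors of $u$ [3]. Each column costs $O(d_v)$ operations. The total is $O(W)$. It is also $O(\Delta h^2)$, since there are at most $(\Delta+1)h$ such columns and $d_v\le h$. ∎

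We apply Theorems 3 and 5 to the matrices (1), with the moves chosen by exhaustive search. Freeing or binding a column with $s$ nonzeros then takes

$$O\big(s\log m\cdot\min\{W_1^*,\ \Delta\tau^2\log^2m\}\big) \tag{9}$$

arithmetic operations on the factor. Here $W_1^*$, $\Delta$ and $\tau$ are the larger of their values just before and just after the change. A solve takes $O(W_1^*)$ operations. If many columns change at once, the matrix can instead be factored anew in $O(W_2^*)$ operations. All these quantities refer to the current $\mathbf M_F$, and none depends on the structure of $\mathbf{AA}^{\mathsf T}$.

## 6 Fast separator routines

The bound (9) does not include the time needed to choose the moves. In this section we make the choice efficiently, at a polylogarithmic loss for graphs of bounded degree.

**Theorem 6** *Consider $m^{O(1)}$ modifications during which the degree is at most $\Delta$, where $\Delta\ge1$. Each of the following holds, with probability at least $1-1/m$, for a suitable randomized weak $(\alpha,\beta)$-routine in Algorithm 1.*

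*(a) The parameters $\alpha$ and $\beta$ are $(\log m)^{O(1)}$, and the moves for a modification of size $s$ are found in time $s(\Delta m)^{1+o(1)}$.*

*(b) Suppose also that the initial graph has no edges, that every modification has size at most $\Delta+1$, and that $\tau(G)\le\tau$ throughout. Then $\alpha=O(\log^3m)$ and $\beta=O(\log^2m)$. After an initialization in time $O(m\log m)$, the ordering and the Cholesky factor are maintained in amortized time $(\Delta\tau\log m)^{O(1)}$ per modification.*

By Theorem 3, the factor in (b) has size $O(\Delta\log^5m)W_1^*$, operation count $O(\Delta\log^8m)W_2^*$, and height $O(\tau(G)\log^4m)$. The algorithm does not need to know $\tau$.

Each randomized subroutine below is run with failure probability $m^{-c}$ for a sufficiently large constant $c$. We condition on the success of all of them.

### 6.1 Almost linear time

Bernstein, Probst Gutenberg and Saranurak [2] give a randomized algorithm that finds, in time almost linear in the number of edges, a tree decomposition of a graph $K$ with bags of size at most $\rho\,\tau(K)$. Here $\rho=(\log m)^{O(1)}$.

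*Proof of Theorem 6(a)* For $k=1,2,4,\dots$, start from $Y=\emptyset$ and proceed in rounds. In each round, decompose every component $K$ of $G-Y$ that contains more than $76\beta k$ vertices of $T$. Add to $Y$ a bag whose removal leaves at most half of these vertices in each component of $K$. There are $O(\log m)$ rounds. Return the first $Y$ with $|Y|\le4\beta P$.

Suppose that $k\ge\kappa(G,P)$. Choose $\tilde G$, $\sigma$ and $D$ as in the proof of Lemma 2, and let $X$ consist of $D$ and the vertices whose count exceeds $k$. Then $|X|\le4P$ and $\tau(G-X)\le k$. Hence $\tau(K)\le k+|K\cap X|$.

A round treats at most $P/k$ components, so it adds at most $5\rho P$ vertices. With a suitable $\beta=O(\rho\log m)$, this value of $k$ succeeds. The accepted $k$ is thus less than $2\kappa(G,P)$, and we may take $\alpha=152\beta$. There are at most $J$ calls per tick. ∎

### 6.2 Time polynomial in the treewidth

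An *$(A,B)$-cut* is a set of vertices that meets every path from $A$ to $B$. It may meet $A\cup B$, and it must contain $A\cap B$. A *$\theta$-separator* of $T$ is a set whose removal leaves at most $\theta|T|$ vertices of $T$ in each component. We use two published results.

- Kratsch and Wahlström [16]: given a graph $H$ and $X\subset V(H)$, one can find in randomized polynomial time a set of $O(|X|^3)$ vertices that contains a minimum $(A,B)$-cut for all $A,B\subset X$.
- Feige, Hajiaghayi and Lee [8]: in a graph with at most $m$ vertices, one can find in polynomial time a $3/4$-separator of $T$ whose size is $O(\log m)$ times that of a smallest $2/3$-separator. They prove a better ratio, which we do not need.

To *eliminate* a vertex is to join its neighbors pairwise and delete it. If $H'$ arises from $H$ by eliminations and $S\subset V(H')$, then two vertices of $H'-S$ are connected in $H'-S$ exactly when they are connected in $H-S$.

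A *sketch* of $(H,X)$ is a graph that arises by eliminating vertices outside $X$ and has the same minimum $(A,B)$-cut sizes for all $A,B\subset X$. By [16], a sketch with $O(|X|^3)$ vertices can be found in randomized polynomial time. A sketch of a sketch is again a sketch.

**Lemma 3** *Let $G=H\cup H_2$, where $X=V(H)\cap V(H_2)$. If $H'$ is a sketch of $(H,X)$, then $H'\cup H_2$ is a sketch of $(G,V(H_2))$.*

*Proof* Eliminations cannot make a minimum cut smaller. Conversely, let $S$ be an $(A,B)$-cut in $G$, with $A,B\subset V(H_2)$. Choose $V_1\supset A$ and $V_2\supset B$ that cover $V(G)$, meet in $S$, and have no edge between $V_1\setminus S$ and $V_2\setminus S$.

The set $S\cap V(H)$ is a $(V_1\cap X,V_2\cap X)$-cut in $H$. Replace it by a minimum such cut in $H'$, which is no larger and contains $S\cap X$.

Consider a path in $H'\cup H_2$ that avoids the resulting set. Its vertices in $V(H_2)$ avoid $S$. Consecutive ones are joined by an edge of $H_2$ or by a path in $H'$, and neither can lead from $V_1\setminus S$ to $V_2\setminus S$. Hence the path does not join $A$ to $B$. ∎

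*Proof of Theorem 6(b)* The initial calls return the empty set. Let $h$ bound the heights that occur. By induction over the modifications and Theorem 3, $h=O(\tau\log^4m)$. We write poly for any quantity of the form $(\Delta h\log m)^{O(1)}$.

*Stored data.* We store the elimination forest and the sets $B_v$. For each $v$ we also store a sketch of $(E_v,N(C_v))$ with $O(h^3)$ vertices, where $E_v$ is the graph formed by $C_v$ and all edges with an end in $C_v$. A vertex has at most $\Delta$ children. By Lemma 3, its sketch can be computed from theirs in poly time.

Suppose that a set $R\supset U$ is moved. Let $Q$ be the set of old ancestors of $R\cup N(R)$, so that $|Q|\le(\Delta+1)h|R|$. If $v\notin Q$, then $C_v\cup B_v$ avoids $R$. Hence $C_v$, $B_v$ and $E_v$ are unchanged.

We remove all parent pointers into $Q$ and process $Q$ in the new order. The children of a vertex are the current roots of the trees containing its earlier neighbors, and they are found by following parent pointers. Its set $B_v$ and its sketch are then recomputed. The numerical update of Theorem 5 involves only columns in $Q$. Since $|R|=O(\Delta\log^3m)$, all of this takes poly time.

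*The reduced graph.* A call $\mathrm{Sep}(G,T,P)$ concerns the new graph $G$, while the stored data describe the graph before the current modification. Now let $Q$ be the set of stored ancestors of $T\cup U$. Form $G'$ from $G[Q]$ and the sketches of the at most $\Delta|Q|$ subtrees hanging from $Q$. These subtrees are unaffected by the modification. By Lemma 3, $G'$ is a sketch of $(G,Q)$, and its size is $P\cdot\mathrm{poly}$.

A depth-first traversal of $Q$ gives a path decomposition of $G'$ with bags of size at most $w=O(h^3+\Delta)$. Each bag consists of $U$, a path to a root, and the vertices of at most one sketch.

*The routine.* For $a=1,2,4,\dots$, start from $Y=\emptyset$ and proceed in rounds. Call a component $K$ of $G'-Y$ *large* if $|T\cap K|>200a\ln(2m)$. Let $\xi_K$ be the least size of a $0.55$-separator of $T\cap K$ in $K$. In each round, add to $Y$, for every large $K$, a $0.8$-separator of size $O(\xi_K\log m)$, found as explained below. After $O(\log m)$ rounds no component is large. Return the first $Y$ with $|Y|\le4\beta P$. The components of $G-Y$ divide $T$ exactly as those of $G'-Y$ do.

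Suppose that $a\ge636\beta\kappa(G,P)$. By Lemma 2 there is a set $Z$ with $|Z|\le4P$ such that each component of $G-Z$ has at most $a$ vertices of $T$. Fix a round, and color the components of $G-Z$ red or blue independently at random. By Hoeffding's inequality, a given color receives more than $0.55|T\cap K|$ vertices of $T\cap K$ with probability at most

$$\exp\big(-|T\cap K|/(200a)\big)<1/(2m)$$

when $K$ is large. Hence there is a coloring for which this happens for no color and no large $K$.

Let $A$ consist of the vertices of $T$ that are red or in $Z$. Let $B$ consist of those that are blue or in $Z$. Then $Z$ is an $(A,B)$-cut in $G$, so $G'$ has an $(A,B)$-cut $S$ with $|S|\le4P$. For each large $K$, the set $S\cap K$ is a $0.55$-separator of $T\cap K$. Therefore $\sum_K\xi_K\le4P$.

It follows that $|Y|=O(P\log^2m)$, with a constant that does not depend on $\beta$. With a suitable $\beta=O(\log^2m)$, this value of $a$ succeeds. The accepted $a$ is less than $1272\beta\kappa(G,P)$, which gives $\alpha=O(\beta\log m)$.

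*Finding one separator.* We use sampling, as in [9]. The path decomposition shows that $\xi_K\le w$. Let $g=O(w\log m)$ be an upper bound on $w$ and on the size of the separator returned below. Choose a uniformly random subset $T'$ of $T\cap K$ of size $O(g\log m)$, or take all of $T\cap K$ if it is smaller. By Hoeffding's inequality and a union bound, with probability $1-m^{-c}$ the following holds for every $S$ with $|S|\le g$: each component of $K-S$ contains the same fraction of $T'$ as of $T\cap K$, to within $0.05$.

Compute a sketch of $(K,T')$ by sweeping along the path decomposition restricted to $K$. At each step, replace the part already seen by a sketch with respect to the current bag and the vertices of $T'$ seen so far. By Lemma 3 this is valid, and it takes poly time per bag.

An optimal $0.55$-separator of $T\cap K$ is a $0.6$-separator of $T'$. Its components can be collected into two groups, each containing at most $2|T'|/3$ vertices of $T'$. The sketch preserves the minimum cut between these groups, with the vertices of $T'$ in the separator assigned to both. Hence the sketch has a $2/3$-separator of $T'$ of size at most $\xi_K$.

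The algorithm of [8], applied to the sketch, returns in poly time a $3/4$-separator of $T'$ of size $O(\xi_K\log m)$. This is a $0.8$-separator of $T\cap K$ in $K$, as required.

A call at level $j$ thus takes time $P_j\cdot\mathrm{poly}$, and it occurs once every $P_j$ ticks. Summing over the levels proves the theorem. ∎

In summary, a fixed ordering can lose the whole sparsity advantage of the active columns, while logarithmically many moves per modified row recover it up to a constant. For bounded degree, Theorems 5 and 6(a) show that a modification of size $s$ and the following solve, with all reordering work included, take time $s\,m^{o(1)}$ times the minimum size of the factor.

The constants in our proofs are large, and we have not implemented the algorithms or analyzed rounding errors. The exponent of $\tau$ in Theorem 6(b) is also large. We do not know whether the total update time can be reduced to $\tau^2(\log m)^{O(1)}$, or whether a bounded number of moves per modified row would suffice.
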